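# Necessary and Sufficient Conditions for Minimaxity in Estimation of Restricted Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a $p\times p$ Wishart matrix with $n\ge p$ degrees of freedom and the Stein loss, we determine all restrictions of the covariance matrix under which the James–Stein estimator remains minimax. They are the sets which are arbitrarily dense in some arbitrarily large balls of the invariant metric. We also determine all least favorable sequences of prior distributions. Both results follow from a converse to the Hunt–Stein theorem, valid for smooth convex losses under a completeness condition. For $n<p$, the unrestricted minimax risk is infinite. We give a necessary and sufficient condition for a restriction to make it finite, provided that the restriction is convex in the precision matrix or affine in the covariance matrix.

*AMS subject classifications:* Primary 62C20; secondary 62H12, 62C10, 43A07.

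*Key words and phrases:* Amenability, equivariance, least favorable prior, minimax estimation, restricted parameter space, Tauberian theorem.

## 1 Introduction

In a transitive invariant estimation problem, the best equivariant estimator has constant risk. By the Hunt–Stein theorem, it is minimax when the group is amenable (Kiefer (1957), Bondar and Milnes (1981)). If the parameter is known to lie in a subset, this knowledge may or may not reduce the minimax risk. For a normal mean, a bounded interval reduces it and a half-line does not. A basic question in the theory of restricted parameters is to tell these two kinds of restriction apart.

Sufficient conditions for preservation of minimaxity were given by Katz (1961), Farrell (1964), Blumenthal and Cohen (1968) and Kubokawa (2004), among others. Marchand and Strawderman (2012) unified many of them: it is enough that translates of subsets of the restricted space increase to the whole space. For the covariance matrix, Tsukuma and Kubokawa (2012) constructed the first explicit least favorable sequence of priors for the estimator of James and Stein (1961). They also proved that this estimator stays minimax under ordered innovation variances and under a bound on the determinant. Maruyama and Strawderman (2018) found a second sequence, made of Gaussian priors. These works leave open which restrictions preserve minimaxity and which sequences are least favorable.

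We answer both questions for the Wishart model with $n\ge p$ and the Stein loss. Let $\mathcal S^+$ be the set of $p\times p$ positive definite matrices, with the Löwner order $\le$ and the invariant metric
$$\rho(A,B)=\min\{r\ge0: e^{-r}A\le B\le e^rA\}.$$
Call $\Omega\subset\mathcal S^+$ *asymptotically dense* if, for all $r,\varepsilon>0$, there is a ball of radius $r$ each of whose points is within $\varepsilon$ of $\Omega$. We prove that the James–Stein estimator is minimax on $\Omega$ if and only if $\Omega$ is asymptotically dense. No regularity of $\Omega$ is assumed. We also prove that a sequence of priors is least favorable if and only if it is asymptotically invariant under the triangular group, in the sense of Section 2. As in the works cited above, estimators need not take values in the restricted space.

Section 2 proves these equivalences for a general group, assuming a smooth convex loss and a completeness condition. The main new point is necessity. Sufficiency combines the Hunt–Stein argument with the translation argument of Marchand and Strawderman (2012). Stone (1970) related amenability to convergence of whole posterior distributions, whereas we start from convergence of the Bayes risk alone. The duality that we use is familiar from Wiener's Tauberian theorem and from random walks on groups (Rosenblatt (1981)).

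Section 3 verifies the completeness condition for the Wishart and matrix-variate $F$ distributions under two entropy losses. It also treats elliptical distributions under the Stein loss, subject to a condition on the radial part which cannot simply be omitted. Several restrictions are then classified.

Section 4 turns to normal samples of any size, including $n<p$. For convex restrictions of the precision matrix and affine restrictions of the covariance matrix, we characterize finiteness of the minimax Stein risk. A single estimator has bounded risk whenever any estimator does. Section 5 contains remarks, and two proofs are deferred to the appendix.

## 2 General Conditions for Minimaxity: A Converse to the Hunt–Stein Theorem

We use the invariant model of Tsukuma and Kubokawa (2012, Section 2), without an ancillary statistic.

**(A1)** $\mathcal G$ is a locally compact, second countable group with left Haar measure $\gamma$. The parameter $\theta$ and the observation $T$ belong to $\mathcal G$, and $T$ has density $f(\theta T)$ with respect to $\gamma$. Thus the pivot $Y=\theta T$ has density $f$.

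**(A2)** An estimator is specified by a measurable function $a(T)$ with values in an open convex subset of $\mathbb R^m$, and its loss is $\ell(\theta T,a(T))$. The function $\ell(y,a)$ is measurable and nonnegative, and it is convex and differentiable in $a$. The function $Q(a)=E[\ell(Y,a)]$ has a unique minimizer $a_0$ and is finite near $a_0$.

An invariant loss $L(\theta\delta)$ takes this form on writing $\delta=Ta(T)$. Equivariant estimators correspond to constant $a$. The best one, $\delta^{BE}$, corresponds to $a_0$ and has risk $R_0=Q(a_0)$.

Put $\psi(y)=\nabla_a\ell(y,a_0)$. Convexity bounds the components of $\psi$ by difference quotients, so $E|\psi(Y)|<\infty$ and $E[\psi(Y)]=0$. The last assumption is a form of bounded completeness.

**(A3)** If $u$ is a bounded measurable function on $\mathcal G$ and $E[u(YA)\psi(Y)]=0$ for every $A\in\mathcal G$, then $u$ is constant almost everywhere.

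Write $L^1=L^1(\gamma)$, and let $L^1_0$ be the subspace of functions with integral zero. For a prior $\pi$ and $g\in L^1$, define
$$(\pi*g)(T)=\int g(\theta T)\pi(d\theta).$$
Then $\|\pi*g\|_1\le\|g\|_1$. The marginal density of $T$ is $\pi*f$, so Bayes' formula gives
$$E_\pi\big|E_\pi[\zeta(Y)\mid T]\big|=\|\pi*(\zeta f)\|_1\tag{2.1}$$
for every integrable $\zeta(Y)$, scalar or vector.

We call a sequence $\{\pi_k\}$ *least favorable* if its Bayes risks tend to $R_0$. We call it *asymptotically invariant* if
$$\|\pi_k*g\|_1\to0\quad\text{for every }g\in L^1_0.$$
To interpret this, let $\theta_k\sim\pi_k$. Every $g\in L_0^1$ is a multiple of a difference of two densities. The condition therefore says that the laws of $\xi\theta_k$ and $\xi'\theta_k$ merge in total variation whenever $\xi,\xi'$ are absolutely continuous and independent of $\theta_k$.

**Theorem 2.1** *Under* (A1)–(A3), *the following are equivalent for a sequence of priors $\{\pi_k\}$.*

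(a) *It is least favorable.*

(b) $\|\pi_k*(\psi f)\|_1\to0$.

(c) *It is asymptotically invariant.*

(d) *For every integrable $\zeta(Y)$, $E_{\pi_k}\big|E_{\pi_k}[\zeta(Y)\mid T]-E[\zeta(Y)]\big|\to0$.*

**Proof.** (a)⇒(b). For small $\varepsilon>0$, let
$$\eta(\varepsilon)=E\Big[\sup_{|w|\le1}\frac{\ell(Y,a_0+\varepsilon w)-\ell(Y,a_0)-\varepsilon w^t\psi(Y)}{\varepsilon}\Big].$$
This is finite, because a convex function on a cube is bounded above by its values at the vertices. The integrand decreases to zero as $\varepsilon\downarrow0$, so $\eta(\varepsilon)\to0$. For any measurable $w(T)$ with $|w|\le1$, the risk of $a_0-\varepsilon w(T)$ satisfies
$$R(\theta,a_0-\varepsilon w)\le R_0-\varepsilon E_\theta[w(T)^t\psi(Y)]+\varepsilon\eta(\varepsilon).\tag{2.2}$$
Take for $w(T)$ the unit vector in the direction of $E_{\pi_k}[\psi(Y)\mid T]$, or zero if that vector vanishes. By (2.1), the Bayes risk $r(\pi_k)$ satisfies
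$$\|\pi_k*(\psi f)\|_1\le\{R_0-r(\pi_k)\}/\varepsilon+\eta(\varepsilon).$$
Let $k\to\infty$ and then $\varepsilon\to0$.

(b)⇒(c). The set $\mathcal I=\{g\in L^1:\|\pi_k*g\|_1\to0\}$ is a closed linear subspace, and it contains the components of $\psi f$. Right translation commutes with $g\mapsto\pi_k*g$ and multiplies all $L^1$ norms by the same constant. Hence $\mathcal I$ is invariant under right translations.

If $u\in L^\infty$ annihilates $\mathcal I$, it follows that
$$\int u(y)(\psi f)(yA^{-1})\gamma(dy)=0\qquad(A\in\mathcal G).$$
A change of variables turns this into the equation in (A3), so $u$ is constant. By the Hahn–Banach theorem, $\mathcal I\supset L^1_0$.

(c)⇒(d). Apply (2.1) to $\zeta-E[\zeta(Y)]$.

(d)⇒(a). Let $Q_k(a)=E_{\pi_k}[\ell(Y,a)\mid T]$, computed from a regular posterior distribution. These random functions are convex and nonnegative. On a small open cube about $a_0$ they are almost surely finite, and they converge pointwise in probability to $Q$. For convex functions, such convergence is uniform on compact subsets (Pollard (1991), Convexity Lemma).

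Choose a closed ball centered at $a_0$ inside the cube. The minimum of $Q$ on its boundary exceeds $R_0$. By convexity, with probability tending to one, $Q_k$ attains its global minimum in this ball. Therefore $\inf_aQ_k(a)\to R_0$ in probability, and nonnegativity yields $\liminf_k r(\pi_k)\ge R_0$. Finally, $r(\pi_k)\le R_0$ for every $k$. ∎

We now consider a restriction $\theta\in P$. Call $P\subset\mathcal G$ *asymptotically dense* if, for any finitely many nonempty open sets $O_1,\dots,O_s\subset\mathcal G$, some right translate $PA$ meets all of them.

**Theorem 2.2** *Under* (A1)–(A3), *the following are equivalent for a nonempty set $P\subset\mathcal G$.*

(i) *$\delta^{BE}$ is minimax on $P$.*

(ii) *There is a least favorable sequence of priors with finite supports in $P$.*

(iii) *$\mathcal G$ is amenable and $P$ is asymptotically dense.*

**Proof.** Since $\delta^{BE}$ has constant risk, (ii) implies (i).

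(i)⇒(ii). Consider the convex set of functions $\pi*(\psi f)$ in $L^1(\gamma;\mathbb R^m)$, where $\pi$ has finite support in $P$. Suppose that its distance from zero is $d>0$. The separation theorem gives a measurable $w$ with $|w|\le1$ and
$$E_\theta[w(T)^t\psi(Y)]\ge d\qquad(\theta\in P).$$
Choose $\varepsilon$ with $\eta(\varepsilon)<d/2$. By (2.2), the estimator $a_0-\varepsilon w(T)$ has risk at most $R_0-\varepsilon d/2$ throughout $P$, which contradicts (i). So the distance is zero, and Theorem 2.1 gives (ii).

For the remaining implications, we use Reiter's criterion (see Bondar and Milnes (1981)). It states that $\mathcal G$ is amenable if and only if there are probability densities $q_k$ with $\|q_k(h\,\cdot)-q_k\|_1\to0$ for each $h\in\mathcal G$. Such densities form an asymptotically invariant sequence, because the law of $\xi\theta_k$ merges with that of $\theta_k$ by dominated convergence. Conversely, given an asymptotically invariant sequence, take $\xi'=h\xi$. This shows that the densities of $\xi\theta_k$ satisfy Reiter's criterion. Thus asymptotically invariant sequences exist exactly when $\mathcal G$ is amenable.

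(ii)⇒(iii). The sequence $\{\pi_k\}$ in (ii) is asymptotically invariant by Theorem 2.1, so $\mathcal G$ is amenable. Given $O_1,\dots,O_s$, choose probability densities $g_i$ vanishing outside $O_i$. The probability densities $\pi_k*g_i$, $1\le i\le s$, have mutual $L^1$ distances tending to zero. For large $k$, there is therefore a point $A$ at which all of them are positive. Then $PA$ meets every $O_i$.

(iii)⇒(ii). Let $g_1,g_2,\dots$ be dense in $L^1_0$, and fix $k$. By amenability, there is a prior $\pi$ with
$$\|\pi*g_j\|_1<1/k\qquad(j\le k).\tag{2.3}$$
The maps $\theta\mapsto g_j(\theta\,\cdot)$ are bounded and continuous into $L^1$. So $\pi$ may be taken with finite support, and (2.3) persists when each atom is moved within a sufficiently small open set. Choose $A$ such that $PA$ meets all these open sets, and move the atoms into $PA$.

Now multiply the atoms on the right by $A^{-1}$. This replaces $(\pi*g_j)(T)$ by $(\pi*g_j)(A^{-1}T)$, which has the same norm. We obtain a prior $\pi_k$ on $P$ satisfying (2.3). The sequence $\{\pi_k\}$ is asymptotically invariant, and hence least favorable. ∎

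For a normal mean vector under quadratic loss, (A3) follows from $E[u(Y+A)Y]=\nabla_AE[u(Y+A)]$ and completeness of the normal family. We next verify (A3) for scale matrices.

## 3 Least Favorable Sequences and Minimaxity in Estimation of Covariance Matrix

### 3.1 Normal covariance and precision matrices

Let $V\sim\mathcal W_p(n,\Sigma)$ with $n\ge p$. Let $\mathcal T^+$ be the group of lower triangular matrices with positive diagonal, and write
$$V=TT^t,\qquad K=\Sigma^{-1}=\Theta^t\Theta,\qquad T,\Theta\in\mathcal T^+.$$
Then (A1) holds with $Y=\Theta T$, $\gamma(dY)=\prod_iy_{ii}^{-i}\,dY$ and
$$f(Y)\propto|Y|^n\exp(-\operatorname{tr}YY^t/2).$$
We consider the Stein loss and its counterpart for the precision matrix,
$$L_S(\delta,\Sigma)=\operatorname{tr}\Sigma^{-1}\delta-\log|\Sigma^{-1}\delta|-p,\qquad L_P(\delta,\Sigma)=L_S(\Sigma,\delta).$$
Under $L_S$, $\delta^{BE}$ is the James–Stein estimator $T\operatorname{diag}(d_1,\dots,d_p)T^t$, where $d_i=(n+p-2i+1)^{-1}$.

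Right translation of $\Theta$ by $A$ sends $\Sigma$ to $A^{-1}\Sigma A^{-t}$. These maps form a transitive group of isometries of $(\mathcal S^+,\rho)$, and closed balls are compact. Hence the definitions of asymptotic density in Sections 1 and 2 agree.

**Theorem 3.1** *Let $V\sim\mathcal W_p(n,\Sigma)$. Use $L_S$ with $n\ge p$, or $L_P$ with $n\ge p+2$.*

(i) *A sequence of priors for $\Theta$ is least favorable if and only if it is asymptotically invariant.*

(ii) *For any nonempty $\Omega\subset\mathcal S^+$, $\delta^{BE}$ is minimax under the restriction $\Sigma\in\Omega$ if and only if $\Omega$ is asymptotically dense.*

**Proof.** The group $\mathcal T^+$ is solvable, hence amenable. It suffices to verify (A2) and (A3).

Put $W=Y^tY$, and let $a$ range over $\mathcal S^+$. For $L_S$, write $\delta=TaT^t$. Then
$$\ell(Y,a)=\operatorname{tr}Wa-\log|Wa|-p,\qquad a_0=(EW)^{-1},\qquad\psi(Y)=W-EW.$$
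For $L_P$, write $\delta=Ta^{-1}T^t$ and replace $W$ by $W^{-1}$. The required moments are finite under the stated conditions on $n$, so (A2) holds.

Let $u$ satisfy the equation in (A3), and regard $u(\Theta)$ as a function of $K$. Let $\mu$ be the image of $|\Theta|^n\gamma(d\Theta)$ under $\Theta\mapsto K$. For fixed $T$, the matrix $\Theta=YT^{-1}$ has density proportional to $f(\Theta T)$. Therefore $K$ has the law proportional to
$$e^{-\operatorname{tr}KV/2}\mu(dK),$$
whose expectation we denote by $E_V$. Since $W=T^tKT$, the equation in (A3) with $A=T^{-1}$ becomes
$$\operatorname{Cov}_V(u,K)=0\ \text{ for }L_S,\qquad\operatorname{Cov}_V(u,K^{-1})=0\ \text{ for }L_P,\tag{3.1}$$
for all $V\in\mathcal S^+$.

Let $\nabla$ be the matrix of operators $\nabla_{ij}=\frac12(1+\delta_{ij})\partial/\partial v_{ij}$, where $\delta_{ij}$ is the Kronecker delta. For a matrix function $M$, put $(\nabla M)_{ik}=\sum_j\nabla_{ij}M_{jk}$. Set $h(V)=E_V[u]$.

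Under $L_S$, we have $\nabla h=-\frac12\operatorname{Cov}_V(u,K)=0$, so $h$ is constant. Under $L_P$, we use
$$\nabla\big(e^{-\operatorname{tr}KV/2}K^{-1}\big)=-\tfrac12e^{-\operatorname{tr}KV/2}I_p.$$
Lemma 3.1 below, with $M=K^{-1}$, shows that $h$ is again constant. Its domination condition holds because a factor $\|K\|$ can be absorbed into the exponential.

In both cases, $\int(u-h)e^{-\operatorname{tr}KV/2}\mu(dK)=0$ for every $V$. Uniqueness of Laplace transforms gives $u=h$ almost everywhere, which proves (A3). ∎

It remains to establish the lemma. Its hypothesis is a divergence formula of the kind underlying the Wishart and $F$ identities of Haff (1979) and Muirhead and Verathaworn (1985).

**Lemma 3.1** *Let $q(K,Z)>0$ and $M(K,Z)\in\mathcal S^+$ be continuously differentiable in $Z\in\mathcal S^+$. Assume that $q$, $qM$ and their first derivatives in $Z$ are dominated, locally in $Z$, by $\mu$-integrable functions. Assume also that $\nabla_Z(qM)=cqI_p$ for a constant $c$. Let $E_Z$ refer to the law proportional to $q(K,Z)\mu(dK)$. If $u(K)$ is bounded and $\operatorname{Cov}_Z(u,M)=0$ for every $Z$, then $E_Z[u]$ is constant.*

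**Proof.** Put $h=E_Z[u]$, $F_u=\int uq\,d\mu$ and $M_u=\int uqM\,d\mu$. By definition $F_u=hF_1$, and by hypothesis $M_u=hM_1$. Applying $\nabla_Z$ to the second identity gives
$$cF_uI_p=(\nabla_Zh)M_1+chF_1I_p.$$
Thus $(\nabla_Zh)M_1=0$. Since $M_1$ is positive definite, $\nabla_Zh=0$. ∎

### 3.2 Matrix-variate $F$ and elliptical distributions

We keep the group and the losses, and change the density of $Y=\Theta T$.

**Theorem 3.2** *Let $n\ge p$. Both conclusions of Theorem 3.1 hold in each of the following cases.*

(i) *The density is $f(Y)\propto|Y|^n|I_p+YY^t|^{-b}$ with $b=(\nu+n+p-1)/2$. The loss is $L_S$ with $\nu>2$, or $L_P$ with $\nu>0$ and $n\ge p+2$.*

(ii) *The density is $f(Y)=|Y|^n\phi(\operatorname{tr}YY^t)$ and the loss is $L_S$. The radius $R=(\operatorname{tr}YY^t)^{1/2}$ satisfies $E[R^2+|\log R|]<\infty$ and*
$$E[R^{it}(R^2-ER^2)]\ne0\quad\text{for every real }t\ne0.\tag{3.2}$$

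**Proof.** Part (ii) is proved in the appendix. In part (i), the conditions on $\nu$ and $n$ give finite expectations of $W$ and $W^{-1}$, respectively, and $E|\log|W||<\infty$. So (A2) holds. The equation in (A3) is again (3.1), now for the law proportional to $|I_p+KV|^{-b}\mu(dK)$.

In Lemma 3.1, take
$$\begin{aligned}
L_S:&\quad Z=V^{-1},&&M=Z+K,&&q=|M|^{-b},\\
L_P:&\quad Z=V,&&M=Z+K^{-1},&&q=|K|^{-b}|M|^{-b}.
\end{aligned}$$
In both cases, $\nabla_Z(qM)=\{(p+1)/2-b\}qI_p$. Locally in $Z$, the functions and their derivatives are bounded by a multiple of $q(1+\|M\|)$ evaluated at a fixed $Z$, and this is integrable. Hence $h=E_V[u]$ is constant, so
$$\int(u-h)|Z+K|^{-b}\mu(dK)=0\qquad(Z\in\mathcal S^+).$$
Insert the gamma integral
$$|Z+K|^{-b}=\Gamma_p(b)^{-1}\int_{\mathcal S^+}e^{-\operatorname{tr}(Z+K)B}|B|^{b-(p+1)/2}dB.$$
Fubini's theorem and uniqueness of Laplace transforms give $\int(u-h)e^{-\operatorname{tr}KB}\mu(dK)=0$ for almost all $B$, hence for all $B\in\mathcal S^+$ by continuity. A second application of uniqueness gives $u=h$ almost everywhere. ∎

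Condition (3.2) holds for the elliptical $t$ distribution with $\nu>2$. There $R^2$ is proportional to $\chi^2_{np}/\chi^2_\nu$, and
$$\frac{E[R^{2+it}]}{E[R^2]E[R^{it}]}=\frac{(np+it)(\nu-2)}{np(\nu-2-it)},$$
which equals one only at $t=0$. The next example shows that neither (3.2) nor (A3) can be omitted.

**Example 3.1** Let $p=1$, and use $L_S$. Suppose that the density of $W=V/\sigma^2$ with respect to $dw/w$ is proportional to $4w-2$ on $(1/2,1)$, to $2-w$ on $(1,2)$ with the same constant, and is zero elsewhere. Restrict $\sigma^2$ to $\{2^j:j\in\mathbb Z\}$, which is not asymptotically dense. Take the uniform prior on $|j|\le k$.

Outside an event of probability $O(1/k)$, the posterior of $W$ has two atoms $w\in(1,2)$ and $w/2$. Their weights are proportional to $2-w$ and $2(w-1)$, so the posterior mean is one. Thus $EW=1$, and the Bayes estimator equals $\delta^{BE}=V$ outside this event. The loss of $\delta^{BE}$ is bounded, so the Bayes risks tend to $R_0$. Hence $\delta^{BE}$ is minimax under the restriction.

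### 3.3 Examples of restrictions

**Corollary 3.1** *In the setting of Theorem 3.1 or 3.2, suppose that $\Omega$ or $\{\Sigma^{-1}:\Sigma\in\Omega\}$ is nonempty and convex. Then $\delta^{BE}$ is minimax on $\Omega$ if and only if, for every $c>1$, $\Omega$ contains an interval $\{\Sigma:\Sigma_0\le\Sigma\le c\Sigma_0\}$ with $\Sigma_0\in\mathcal S^+$.*

**Proof.** These intervals are the balls of $\rho$, so sufficiency is immediate. Inversion is an isometry, so for necessity we may assume that $\Omega$ is convex.

Fix $r$. For any $\varepsilon>0$, some congruent copy of $\Omega$ is $\varepsilon$-dense in the ball of radius $r+1$ about $I_p$. Suppose that a point $\Sigma$ of the concentric ball of radius $r$ lies outside this copy. Then some hyperplane through $\Sigma$ has the copy on one side. Move from $\Sigma$ along the normal to the other side, by a small Euclidean distance depending only on $r$. We reach a point of the larger ball whose distance from the copy is bounded below in terms of $r$ and $p$. This is impossible for small $\varepsilon$. ∎

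In the settings of Theorems 3.1 and 3.2, we obtain the following classification.

1. *One-sided restrictions preserve minimaxity.* The sets defined by $\Sigma\ge I_p$, by $\Sigma\le I_p$, by $|\Sigma|\le1$, or by ordered innovation variances contain arbitrarily large balls about diagonal matrices. The last two are the examples of Tsukuma and Kubokawa (2012).

2. *Nearly identical variables preserve minimaxity.* For a fixed $\eta>0$, require all correlations and all ratios of variances to be within $\eta$ of one. Take $\Sigma_0=\mathbf 1\mathbf 1^t+\varepsilon I_p$. On the interval from $\Sigma_0$ to $c\Sigma_0$, each coordinate has variance at least one, and each difference of coordinates has variance at most $2c\varepsilon$. For small $\varepsilon$, the whole interval satisfies the restriction.

3. *Integer entries preserve minimaxity.* Rounding the entries moves each point of the ball of radius $r$ about $kI_p$ by $O(pe^r/k)$. This restricted space is countable, so it satisfies neither the condition of Marchand and Strawderman (2012) nor that of Tsukuma and Kubokawa (2012).

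4. *Any nontrivial affine equation for $\Sigma$ or $\Sigma^{-1}$ destroys minimaxity*, by Corollary 3.1. So does confining one variance, or $|\Sigma|$, to a compact interval in $(0,\infty)$. To see this, consider scalar multiples of the center of a large ball.

5. *Nonnegative partial correlations preserve minimaxity if and only if $p\le2$.* The restriction is $k_{ij}\le0$ for $i\ne j$, and the case $p=2$ follows from item 2. For $p\ge3$, suppose that it holds on the interval from $K$ to $3K$. Rescale so that $k_{ii}=1$. With $x=e_i+e_j$, the matrix $K+2Kxx^tK/(x^tKx)$ belongs to the interval, and its $(i,j)$ entry is $1+2k_{ij}$. Thus all $k_{ij}\le-1/2$. The quadratic form of $K$ is then nonpositive at $e_1+e_2+e_3$, a contradiction.

## 4 Estimation under Restriction with Few Observations

### 4.1 Finiteness of the minimax risk

Let $X$ be a $p\times n$ matrix with independent $\mathcal N_p(0,\Sigma)$ columns, where now $n\ge1$ is arbitrary. Put $V=XX^t$ and use $L_S$. For $n<p$, the unrestricted minimax risk is infinite, as Theorem 4.1 also shows. A restriction then lowers the minimax risk exactly when it makes it finite. We treat nonempty sets $\Omega$ of two types.

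**(C)** The set $\mathcal K=\{\Sigma^{-1}:\Sigma\in\Omega\}$ is convex.

**(L)** $\Omega=\mathcal A\cap\mathcal S^+$ for an affine space $\mathcal A$ of symmetric matrices.

Type (L) includes the linear covariance structures of Anderson (1973). Existence of maximum likelihood estimates with few observations has been studied for models of both types; see Fuhrmann and Miller (1988), Drton et al. (2019) and Bernstein et al. (2021). Our question concerns the risk of arbitrary estimators, uniformly over $\Omega$.

Define the *envelope estimator* by
$$\delta^{E}=\arg\max\big\{|\delta|:\ \delta\in\mathcal S^+,\ \delta\le(1+\operatorname{tr}\Sigma^{-1}V)\Sigma\ \text{ for all }\Sigma\in\Omega\big\},$$
with $\delta^E=I_p$ if no $\delta$ is feasible. The feasible set is convex, bounded and relatively closed. When it is nonempty, the maximizer exists, and it is unique by strict concavity of $\log|\delta|$. Countably many constraints suffice, so $\delta^E$ is measurable.

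Call a set *separated* if distinct points are at $\rho$-distance at least one. The number of points of a separated set in a ball is bounded in terms of $p$ and the radius. For type (L), let $D_n$ be the set of $X$ whose columns all lie in the range of some singular, positive semidefinite member of $\mathcal A$.

**Theorem 4.1** *Let $n\ge1$, and let $\Omega$ be of type* (C) *or* (L). *Under the Stein loss, the following are equivalent.*

(a) *The minimax risk on $\Omega$ is finite.*

(b) *The risk of $\delta^E$ is bounded on $\Omega$.*

(c) *There is a constant $C$ such that, for every $A\in\mathcal S^+$ and every separated $\mathcal N\subset\{\Sigma\in\Omega:\Sigma\le A\}$,*
$$\sum_{\Sigma\in\mathcal N}|\Sigma|^{n/2}\le C|A|^{n/2}.\tag{4.1}$$

*For type* (L), *they are also equivalent to each of the following.*

(d) *$D_n$ has Lebesgue measure zero.*

(e) *The likelihood is bounded on $\Omega$ for almost every $X$.*

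**Proof.** Clearly (b) implies (a).

(a)⇒(c). Let $\delta$ have risk at most $R_1$ on $\Omega$. Note that $L_S(\delta,\Sigma)\ge\rho(\delta,\Sigma)-1$. By Markov's inequality, the set
$$\mathcal E_\Sigma=\{X:\rho(\delta(X),\Sigma)\le4(R_1+1),\ \operatorname{tr}\Sigma^{-1}V\le4np\}$$
has probability at least $1/2$ under $\Sigma$. Its volume is therefore at least $\frac12(2\pi)^{np/2}|\Sigma|^{n/2}$. For $\Sigma\le A$, it lies in $\{X:\operatorname{tr}A^{-1}V\le4np\}$, whose volume is a constant times $|A|^{n/2}$. Each $X$ belongs to a bounded number of the sets $\mathcal E_\Sigma$ with $\Sigma\in\mathcal N$. Summing the volumes gives (4.1).

We next reduce (b) to a moment bound. By a congruence of the model and the data, we may take the true matrix to be $I_p$, provided that all constants are the same for congruent copies of $\Omega$. Put
$$\Lambda=\sup_{\Sigma\in\Omega}\frac{\lambda_{\max}(\Sigma^{-1})}{1+\operatorname{tr}\Sigma^{-1}V}.$$
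If $\Lambda<\infty$, the matrix $\Lambda^{-1}I_p$ is feasible, so $|\delta^E|\ge\Lambda^{-p}$. The constraint at the true matrix gives $\delta^E\le(1+\operatorname{tr}V)I_p$. Hence
$$L_S(\delta^E,I_p)\le p\operatorname{tr}V+p\log\Lambda.\tag{4.2}$$
So it suffices to bound $E[\log^+\Lambda]$ uniformly.

*Type* (C), (c)⇒(b). For $B\in\mathcal K$ and $r\ge0$, define
$$\mathcal K(B,r)=\{K\in\mathcal K:K\ge B/2,\ |K|\le e^r|B|\}.$$
Let $N(B,r)$ be the largest size of a separated subset of $\mathcal K(B,r)$, and put $N(r)=\sup_BN(B,r)$. Lemma 4.1 below gives $N(r)\le Ce^{(n/2-\kappa)r}$ for some $\kappa>0$.

Suppose that $\Lambda>e^{r+p}$. Choose $K\in\mathcal K$ with $\lambda_{\max}(K)>e^{r+p}(1+\operatorname{tr}KV)$, and set
$$K_t=(1-t)I_p+tK,\qquad t_0=\{2(1+\operatorname{tr}KV)\}^{-1}.$$
Then $|K_{t_0}|\ge2^{1-p}t_0\lambda_{\max}(K)>e^r$. So some $t\le t_0$ satisfies
$$|K_t|=e^r,\qquad K_t\in\mathcal K(I_p,r),\qquad\operatorname{tr}K_tV\le1+\operatorname{tr}V.$$
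Fix in advance a maximal separated subset of $\mathcal K(I_p,r)$. It has a member $B$ within distance one of $K_t$, and then $|B|\ge e^{r-p}$ and $\operatorname{tr}BV\le e(1+\operatorname{tr}V)$.

The density of $X$ is bounded, so $\Pr(\operatorname{tr}BV\le s)\le Cs^{np/2}|B|^{-n/2}$ for fixed $B$. A union bound yields
$$\Pr(\Lambda>e^{r+p})\le\Pr(\chi^2_{np}>r)+C(1+r)^{np/2}e^{-\kappa r}.$$
This is integrable in $r$, and (b) follows.

*Type* (L), (c)⇒(d). We may assume $I_p\in\Omega$. Suppose that $D_n$ has positive measure. For $M\ge1$, let $D^M$ be the set of $X$ such that $XX^t\le M\Sigma_0$ for some singular $\Sigma_0\in\mathcal A$ with $0\le\Sigma_0\le MI_p$. These compact sets increase to $D_n$, so one of them has positive measure. Fix that $M$.

For $j\ge1$, choose a maximal separated subset $\mathcal N_j$ of the matrices
$$(1-e^{-j})\Sigma_0+e^{-j}I_p,\tag{4.3}$$
with $\Sigma_0$ as above. They belong to $\Omega$ and are at most $MI_p$. The sets $\{X:XX^t\le2eM\Sigma\}$ with $\Sigma\in\mathcal N_j$ cover $D^M$. So $\sum_{\Sigma\in\mathcal N_j}|\Sigma|^{n/2}$ has a positive lower bound independent of $j$.

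Every member of $\mathcal N_j$ has smallest eigenvalue $e^{-j}$. Hence $\bigcup_j\mathcal N_j$ is separated, and it violates (4.1).

*Type* (L), (d)⇒(b). Let $\Sigma\in\Omega$ have smallest eigenvalue $\lambda<1$, and let $\Pi$ be the projection onto the corresponding eigenspace. The matrix $(\Sigma-\lambda I_p)/(1-\lambda)$ is a singular, positive semidefinite member of $\mathcal A$. Thus $(I_p-\Pi)X\in D_n$, and in the Frobenius norm
$$\operatorname{dist}(X,D_n)^2\le\|\Pi X\|^2\le\lambda\operatorname{tr}\Sigma^{-1}V.$$
It follows that
$$\Lambda\le\max\{1,\operatorname{dist}(X,D_n)^{-2}\}.\tag{4.4}$$

The set $D_n$ is semialgebraic by the Tarski–Seidenberg theorem. Since it has measure zero, it lies in the zero set of a nonzero polynomial $\chi$, of degree $s\ge1$ say (Bochnak et al. (1998), Chapter 2). A congruence of $\Omega$ transforms $D_n$ linearly, so the same $s$ serves for all congruent copies.

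Normalize $E[\chi(X)^2]=1$. The coefficients of $\chi$ are then bounded in terms of $n,p,s$, and the mean value theorem gives
$$|\chi(X)|\le C(1+\|X\|)^s\min\{1,\operatorname{dist}(X,D_n)\}.$$
For such a normalized polynomial of a standard normal vector, Carbery and Wright (2001) proved that $\Pr(|\chi(X)|\le t)\le Cs\,t^{1/s}$. With (4.4), these inequalities bound $E[\log^+\Lambda]$ in terms of $n,p,s$ only.

*Type* (L), (d)⇔(e). If $X\in D_n$, the likelihood tends to infinity along a sequence (4.3). Indeed, the determinant tends to zero while $\operatorname{tr}\Sigma^{-1}V$ stays bounded. Conversely, (d) gives $\Lambda<\infty$ almost surely. With $t=\operatorname{tr}\Sigma^{-1}V$, the likelihood is then at most $\{\Lambda(1+t)\}^{np/2}e^{-t/2}$, which is bounded in $t$. ∎

The lemma used above says that (4.1) improves itself under convexity. This is analogous to the self-improvement in the inequality of John and Nirenberg (1961). The proof is in the appendix.

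**Lemma 4.1** *If $\Omega$ is of type* (C) *and satisfies* (4.1), *then there are $C,\kappa>0$ such that $N(r)\le Ce^{(n/2-\kappa)r}$ for all $r\ge0$.*

### 4.2 Toeplitz, banded and correlation matrices

**Corollary 4.1** *For normal samples with $p\ge2$, the minimax Stein risk is finite if and only if*

(i) *$n\ge\lceil p/2\rceil$, for the class of Toeplitz covariance matrices;*

(ii) *$n\ge p$, for the class defined by $\sigma_{ij}=0$ for $|i-j|>m$, with any fixed $m\ge1$;*

(iii) *$n\ge p$, for the class of correlation matrices, when $p\ge3$.*

**Proof.** We first give a general lower bound. Suppose that $\Sigma_0\in\mathcal A$ is positive semidefinite, with kernel spanned by a unit vector $v$. Put $\mathcal H=\{Bv:B\in\mathcal A-\Sigma_0\}$. We claim that $D_n$ has an interior point if $n<\dim\mathcal H$.

Since $\Omega$ is nonempty, $\mathcal H$ is not orthogonal to $v$. Let $U$ have $n$ orthonormal columns in $\mathcal H\cap v^\perp$, and set $X_0=\Sigma_0U$. Near $\Sigma_0$, the smallest eigenvalue $\lambda(\Sigma)$ is simple and has a smooth unit eigenvector $v(\Sigma)$. The map
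$$(\Sigma,X)\mapsto(\lambda(\Sigma),X^tv(\Sigma))$$
vanishes at $(\Sigma_0,X_0)$. Its derivative in $\Sigma$ there is $B\mapsto(v^tBv,-U^tBv)$, which maps $\mathcal A-\Sigma_0$ onto $\mathbb R^{1+n}$. By the implicit function theorem, every $X$ near $X_0$ belongs to $D_n$. This proves the claim.

In all three cases, take $v$ proportional to $\mathbf 1$. For (ii), let $\Sigma_0$ be the Laplacian of a path. Diagonal matrices $B$ give $\mathcal H=\mathbb R^p$. For (iii), let $\Sigma_0=(pI_p-\mathbf 1\mathbf 1^t)/(p-1)$. Then $\mathcal H$ is spanned by the vectors $e_i+e_j$ with $i\ne j$, and equals $\mathbb R^p$ for $p\ge3$. In both cases $n\ge p$ suffices, since the unrestricted minimax risk is then finite.

For (i), let $\Sigma_0=I_p-\mathbf 1\mathbf 1^t/p$. The space $\mathcal H$ contains $\mathbf 1$. For each $j\le p/2$, it also contains the indicator of the first $j$ and last $j$ coordinates, obtained from the diagonals at lag $p-j$. So $\dim\mathcal H\ge\lceil p/2\rceil$.

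Conversely, a symmetric Toeplitz matrix commutes with reversal of the coordinates. If it is singular, its kernel contains a nonzero vector which is symmetric or antisymmetric under reversal. For $n\ge\lceil p/2\rceil$, $X^t$ is almost surely injective on each of these two spaces. Thus $D_n$ has measure zero. ∎

The thresholds in (i) and (ii) are known for maximum likelihood; see Fuhrmann and Miller (1988) and Drton et al. (2019). Corollary 4.1 shows that no estimator has bounded Stein risk below them, and that bounded risk is attained at them.

## 5 Concluding Remarks

Under (A1)–(A3), every least favorable sequence is asymptotically invariant. So any proof that $\delta^{BE}$ is minimax by a sequence of priors also proves that the group is amenable. The supports of these priors must be asymptotically dense, and this determines the restrictions that preserve minimaxity. The proof of Theorem 2.2 further shows that, whenever minimaxity fails, a bounded perturbation $a_0-\varepsilon w(T)$ lowers the risk uniformly.

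Three questions are left open. We have not verified (A3) for the quadratic loss $\operatorname{tr}(\Sigma^{-1}\delta-I_p)^2$. Our theorems decide whether the minimax risk is lowered, but do not give its new value. Finally, for $n<p$, the proof of Theorem 4.1 shows that (4.1) is necessary for every restriction, but sufficiency has been established only for types (C) and (L).

## A Appendix

### A.1 Proof of Theorem 3.2 (ii)

Write $Y=RU$. The measure $|Y|^n\gamma(dY)$ is homogeneous, so $R$ and $U$ are independent and the law of $U$ does not depend on $\phi$. The moment assumptions therefore give (A2).

Let $u$ be a bounded Borel function satisfying
$$E[u(YA)(W-EW)]=0\qquad(A\in\mathcal T^+),\tag{A.1}$$
and put $\bar u(A)=E[u(UA)]$. Taking the trace in (A.1) and replacing $A$ by $e^sA$ gives
$$E[\bar u(e^sRA)(R^2-ER^2)]=0\qquad(s\in\mathbb R).$$
For fixed $A$, this is a convolution equation for the bounded function $s\mapsto\bar u(e^sA)$. Its kernel is integrable, and by (3.2) the Fourier transform of the kernel vanishes only at zero.

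The Fourier transform of a bounded solution of such an equation is supported in the zero set of the transform of the kernel (Rudin (1991), Theorem 9.3). The solution is thus a polynomial almost everywhere. Being bounded, it is constant almost everywhere.

Let $Y_0$ have the pivot density of the Wishart model. Averaging over its radius shows that $E[u(cY_0A)]=E[u(Y_0A)]$ for all $c>0$ and all $A$. As in Theorem 3.1, uniqueness of Laplace transforms gives $u(c\,\cdot)=u$ almost everywhere, for each $c$. By Fubini's theorem, $u$ agrees almost everywhere with a scale invariant function. We replace $u$ by that function, which does not affect (A.1).

The left-hand side of (A.1) is now
$$E[R^2]\;E\big[u(UA)(U^tU-E[U^tU])\big].$$
The second factor does not depend on $\phi$. Hence $u$ also satisfies (A.1) in the Wishart model, and it is constant by the proof of Theorem 3.1. This verifies (A3). ∎

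### A.2 Proof of Lemma 4.1

All constants depend only on $n$, $p$ and the constant in (4.1).

*Step 1.* Fix $B\in\mathcal K$, and let $\mathcal N$ be a maximal separated subset of $\{K\in\mathcal K:K\ge B/2\}$. Applying (4.1) with $A=2B^{-1}$ gives $\sum_{K\in\mathcal N}(|B|/|K|)^{n/2}\le C$.

Every point of $\mathcal K(B,j)$ is within distance one of a member $K$ of $\mathcal N$, and this member satisfies $|K|\le e^{j+p}|B|$. So $N(B,j)$ is at most a constant times the number of such members. Summing a geometric series, we get
$$\sum_{j=0}^\infty e^{-nj/2}N(B,j)\le C.\tag{A.2}$$
In particular, $N(j)\le Ce^{nj/2}$ for every integer $j\ge0$.

*Step 2.* We show that, for $r,s\ge0$,
$$N(B,r+s)\le C_1N(B,r)N(s+3p).\tag{A.3}$$
Let $\{B_i\}$ be a maximal separated subset of $\mathcal K(B,r)$, and take $K\in\mathcal K(B,r+s)$. If $|K|\le e^r|B|$, put $H=K$. Otherwise, choose $H$ on the segment from $B$ to $K$ with $|H|=e^r|B|$. In both cases,
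$$H\in\mathcal K(B,r),\qquad H\le2K,\qquad|K|\le e^s|H|.$$
Choose $B_i$ within distance one of $H$, and put $K'=(K+B_i)/2\in\mathcal K$. Since $B_i\le2eK$, we have
$$K/2\le K'\le e^2K,\qquad K'\ge B_i/2,\qquad|K'|\le e^{s+3p}|B_i|.$$
Thus $K'\in\mathcal K(B_i,s+3p)$ and $\rho(K,K')\le2$. It follows that $\mathcal K(B,r+s)$ is covered by at most $N(B,r)N(s+3p)$ balls of radius three. This proves (A.3).

*Step 3.* Let $J$ be a positive integer. By (A.2), for each $B$ there is an integer $j\le J$ with $N(B,j)\le Ce^{nj/2}/J$. Apply (A.3) with $r=j$ and $s=J-j$, and bound its last factor by Step 1. Taking the supremum over $B$ gives
$$N(J)\le Ce^{nJ/2}/J.$$

Put $F(r)=C_1N(r+3p)$. This function is nondecreasing, and (A.3) gives $F(r+s)\le F(r)F(s)$. By the preceding bound, $F(J)<e^{nJ/2}$ for some $J$. Choose $\kappa\in(0,n/2)$ with $F(J)\le e^{(n/2-\kappa)J}$. Then $F(kJ)\le e^{(n/2-\kappa)kJ}$ for every positive integer $k$, and monotonicity gives $N(r)\le Ce^{(n/2-\kappa)r}$ for all $r\ge0$. ∎
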